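# A Short Convergence Proof and a Counterexample for the Limited-Memory Projection Method for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Cai and Han stated that their limited-memory projection method converges on monotone variational inequalities. We give a short, self-contained proof for solvable problems with a continuous monotone operator, provided that the search directions $d_k$ satisfy $\sum_k\|d_k\|^{-2}=\infty$. This is weaker than boundedness of the directions, which the original proof asserts without a valid justification. The condition holds automatically if $(m-1)\theta^2<1$, where $m$ is the memory parameter and $\theta<1$ bounds the mixing parameters. For $m\le2$ we therefore obtain the published theorem with no restriction. For every $m\ge3$ the unrestricted statement is false: some admissible parameters make the method fail for $F(x)=x$ on the real line.

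**Key words:** *variational inequality problem, projection method, limited memory, Fejér monotonicity, counterexample*

**Mathematics Subject Classification:** *90C25, 90C30, 90C33*

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The problem $\mathrm{VI}(F,\Omega)$ asks for a point $x^*\in\Omega$ with

$$\langle F(x^*),z-x^*\rangle\ge0,\qquad\forall z\in\Omega. \tag{1.1}$$

Throughout, we assume that (1.1) has a solution and that $F$ is monotone on $\Omega$, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for $x,y\in\Omega$. No Lipschitz condition is imposed.

The projection and contraction methods of He [5], Solodov and Tseng [7] and Sun [8] use a direction $g_k$ computed from the current iterate. Han [3] combined such methods with a conjugate gradient technique. Wang, Cai and Han [10] then mixed $g_k$ with the preceding $m-1$ search directions to form a direction $d_k$. Their main result [10, Theorem 3.6] says that the iterates converge to a solution. The mixing is governed by numbers $0<\theta_k\le\theta<1$, introduced in [10, Remark 3.1].

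Their proof deduces that $\{d_k\}$ is bounded from continuity and the boundedness of the iterates. This step is invalid, because $d_k$ is defined recursively and depends on the whole history. In fact, the theorem cannot be proved for the entire published parameter range. We establish the following.

* The method converges whenever $\sum_k\|d_k\|^{-2}=\infty$. This covers every run with bounded directions, and hence every run to which the argument of [10] applies (Theorem 3.3).
* The condition holds whenever $(m-1)\theta^2<1$. This gives the theorem in full for $m\le2$, and for $\theta<1/\sqrt{m-1}$ when $m\ge3$ (Theorem 3.3).
* For each $m\ge3$ and $\theta$ close enough to $1$, the iterates can converge to a point that is not a solution (Theorem 4.1).

The only earlier proof we know is that of [10]. It imports two monotonicity properties of the residual from [11], a uniform lower bound on the line search parameter from [4], and two estimates from [5]. Our proof imports only the basic properties of the projection. It turns on one question: does the closure of the set of iterates contain a solution? If so, convergence is immediate. If not, one compactness lemma shows that $\sum_k\|d_k\|^{-2}<\infty$. The residual inequalities are not needed. Neither is the unconditional lower bound on the line search parameter, which can fail for continuous $F$ (Remark 3.4).

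The individual techniques are known. The estimate for $g_k$ is that of [5, 7, 8]. The induction for $d_k$ and the contraction inequality are shortened forms of those in [10]. Lemma 2.1 is a version of the compactness argument for continuous operators in Sun [8]; see also [6, 9]. Conditions on $\sum_k\|d_k\|^{-2}$ are familiar from conjugate gradient methods [1]. Our contribution is the shorter complete argument, the corrected statement and the counterexample.

Section 2 contains the compactness lemma. Section 3 states the method and proves convergence, Section 4 gives the counterexample, and Section 5 concludes.

## 2 Preliminaries

The Euclidean projection $P_\Omega$ is nonexpansive and satisfies $\langle v-P_\Omega(v),P_\Omega(v)-z\rangle\ge0$ for all $v\in\mathbb R^n$ and $z\in\Omega$ (see [2]). For $x\in\mathbb R^n$ and $t>0$, write

$$y=P_\Omega(x-tF(x)),\qquad e(x,t)=x-y.$$

Then

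$$\langle e(x,t)-tF(x),\,y-z\rangle\ge0,\qquad\forall z\in\Omega. \tag{2.1}$$

We call $t$ *acceptable at $x$* if

$$t\|F(x)-F(y)\|\le L\|e(x,t)\|, \tag{2.2}$$

where $L\in(0,1)$ is a fixed parameter of the line search.

**Lemma 2.1.** *Let $K\subset\mathbb R^n$ be a nonempty compact set containing no solution of* (1.1).

(i) *There is $\tau>0$ such that every $t\in(0,\tau]$ is acceptable at every $x\in K$.*

(ii) *For each $b>0$, we have $\inf\{\|e(x,t)\|:x\in K,\ t\ge b\}>0$.*

*Proof.* We claim that if either assertion fails, there are points $u_i\to u$ in $K$ and numbers $t_i>0$ such that $e_i=e(u_i,t_i)$ satisfies

$$e_i\to0\qquad\text{and}\qquad e_i/t_i\to0.$$

For (ii) this is immediate from compactness. If (i) fails, we can choose $u_i\to u$ and $t_i\to0$ with

$$L\|e_i\|/t_i<\|F(u_i)-F(u_i-e_i)\|.$$

The right side is bounded, since $u_i-e_i\to P_\Omega(u)$. Hence $e_i\to0$. The right side then tends to zero, which proves the claim.

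Now $u=\lim(u_i-e_i)\in\Omega$. Divide (2.1) at $(u_i,t_i)$ by $t_i$ and pass to the limit. This gives $\langle F(u),z-u\rangle\ge0$ for all $z\in\Omega$, so $u\in K$ is a solution, a contradiction. □

Taking $K=\{x\}$ shows that, at any point $x$ that is not a solution, backtracking terminates and $e(x,t)\ne0$ for all $t>0$.

## 3 The Algorithm and its Convergence

### 3.1 Algorithm

**Algorithm 1** (the method of [10]). Fix $x^0\in\mathbb R^n$, an integer $m\ge1$, $\gamma\in(0,2)$, $\beta>0$ and $L,\sigma,\theta\in(0,1)$. For $k=0,1,\dots$, stop if $x^k$ solves (1.1). Otherwise perform the following steps.

1. Take a first trial value $\bar\beta_k$, where $\bar\beta_0=\beta$ and $\bar\beta_k\ge\min\{\beta,\beta_{k-1}\}$ for $k\ge1$. Let $\beta_k$ be the first of $\bar\beta_k,\sigma\bar\beta_k,\sigma^2\bar\beta_k,\dots$ that is acceptable at $x^k$. Set
$$e_k=e(x^k,\beta_k),\qquad y^k=x^k-e_k,$$
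$$g_k=e_k-\beta_k\big(F(x^k)-F(y^k)\big),\qquad\varphi_k=\langle e_k,g_k\rangle.$$

2. Choose $\theta_k\in[0,\theta]$ and set $\mu_k=1-\theta_k$. If $k<m$, set $d_k=g_k$ and choose $\alpha_k\in[0,\theta_k]$. If $k\ge m$, let $J_k=\{j:k-m<j<k\}$ and set
$$D_k=\sum_{j\in J_k}\alpha_j\Big|\mu_j\varphi_j-\|d_j\|\,\|x^k-x^j\|\Big|,\qquad\alpha_k=\frac{\theta_k\varphi_k}{\varphi_k+D_k}, \tag{3.1}$$
$$d_k=(1-\alpha_k)g_k+\alpha_k\sum_{j\in J_k}\alpha_jd_j. \tag{3.2}$$

3. Set $\rho_k=\mu_k\varphi_k/\|d_k\|^2$ and $x^{k+1}=P_\Omega(x^k-\gamma\rho_kd_k)$.

**Remark 3.1.** The correspondence with [10] is as follows.

(a) Our $\sigma$ and $\theta$ are called $\mu$ and $\theta_{\max}$ there, and we take the stopping tolerance to be zero.

(b) The parameters in [10] are $\nu_k=\varphi_k/D_k$, $\xi_k=\theta_k/(1+\nu_k)$, $\alpha_k=\xi_k\nu_k$ and $\mu_k=1-\alpha_k-\xi_k$. Eliminating $\nu_k$ and $\xi_k$ gives (3.1) and $\mu_k=1-\theta_k$. These formulas also make sense when $D_k=0$.

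(c) The line search in [10] can be read as restarting from $\beta$, or as starting from an adjusted previous value. That value is $\beta_{k-1}/0.7$ if (2.2) held at the previous step with $0.2$ in place of $L$, and $\beta_{k-1}$ otherwise. Step 1 covers both readings.

(d) The start-up values $\alpha_k$, $k<m$, are not determined in [10], so we leave them free.

### 3.2 Convergence analysis

**Lemma 3.2.** *Let $x^*$ be any solution of* (1.1). *At every iteration that does not stop,*

$$2\varphi_k\ge\|g_k\|^2+(1-L^2)\|e_k\|^2>0, \tag{3.3}$$

$$\langle g_k,x^k-x^*\rangle\ge\varphi_k,\qquad\langle d_k,x^k-x^*\rangle\ge\mu_k\varphi_k. \tag{3.4}$$

*In particular, $0\le\alpha_k\le\theta$ and $d_k\ne0$, so the iteration is well defined.*

*Proof.* Test (2.2) reads $\|g_k-e_k\|\le L\|e_k\|$. Squaring gives (3.3).

Monotonicity and (1.1) give $\beta_k\langle F(y^k),y^k-x^*\rangle\ge0$. Adding (2.1) with $z=x^*$ yields $\langle g_k,y^k-x^*\rangle\ge0$, which is the first inequality in (3.4).

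The second inequality follows at once if $k<m$. For $k\ge m$ we use induction. For $j\in J_k$, the induction hypothesis and the Cauchy–Schwarz inequality give

$$\langle d_j,x^k-x^*\rangle\ge\mu_j\varphi_j-\|d_j\|\,\|x^k-x^j\|.$$

Hence, by (3.1) and (3.2),

$$\langle d_k,x^k-x^*\rangle\ge(1-\alpha_k)\varphi_k-\alpha_kD_k=\mu_k\varphi_k.\qquad\square$$

**Theorem 3.3.** *Let $F$ be continuous and monotone on $\Omega$, as in Section 1, and let* (1.1) *have a solution. Suppose that Algorithm 1 does not stop. Then $\{x^k\}$ converges to a solution provided that*

$$\sum_{k=0}^\infty\|d_k\|^{-2}=\infty. \tag{3.5}$$

*If $(m-1)\theta^2<1$, and in particular if $m\le2$, then $\{d_k\}$ is bounded and* (3.5) *holds.*

*Proof.* For every solution $x^*$, nonexpansiveness and (3.4) give

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*-\gamma\rho_kd_k\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\frac{\mu_k^2\varphi_k^2}{\|d_k\|^2}. \tag{3.6}$$

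Thus the closure $K$ of $\{x^k:k\ge0\}$ is compact. If $K$ contains a solution $\bar x$, then $\|x^k-\bar x\|$ is nonincreasing with infimum zero, so $x^k\to\bar x$.

Suppose that $K$ contains no solution. By Lemma 2.1(i), every rejected trial value exceeds $\tau$. Hence $\beta_k\ge\min\{\bar\beta_k,\sigma\tau\}$, and by induction $\beta_k\ge\min\{\beta,\sigma\tau\}$. Lemma 2.1(ii) and (3.3) now give $\inf_k\varphi_k>0$. Since $\mu_k\ge1-\theta$, summing (3.6) contradicts (3.5).

Finally, let $q=(m-1)\theta^2<1$. By (3.3) and (3.4), $\|g_k\|^2\le2\varphi_k\le2\|g_k\|\,\|x^k-x^*\|$. By (3.6), therefore, $\|g_k\|\le G:=2\|x^0-x^*\|$. Induction in (3.2) gives

$$\|d_k\|\le G+q\,\frac G{1-q}=\frac G{1-q}.\qquad\square$$

**Remark 3.4.** (a) The bound $\|g_k\|\le G$ holds for all $m$ and $\theta$. Restarting infinitely often, by taking $\theta_k=0$ so that $d_k=g_k$, therefore also ensures (3.5).

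(b) We bounded $\beta_k$ from below only under the supposition that $K$ contains no solution. No such bound holds in general. For $\Omega=\mathbb R$ and $F(x)=x^{1/3}$, test (2.2) at $x\ne0$ forces $y$ to have the sign of $x$, so $\beta_k<|x^k|^{2/3}$. With $m=\gamma=1$ and $x^0\ne0$, each $x^{k+1}$ lies between $x^k$ and $y^k$. The run is then infinite, $x^k\to0$ by Theorem 3.3, and $\beta_k\to0$.

## 4 A Counterexample

This section plays no part in the convergence proof. It shows that the hypothesis of Theorem 3.3 cannot be dropped when $m\ge3$. The values of $\beta$, $\sigma$ and $L$ below are those of the experiments in [10], and the range of $\gamma$ is the one recommended there.

**Theorem 4.1.** *Let $m\ge3$, $\gamma\in[1,2)$ and $\delta=1/(200m^2)$. Apply Algorithm 1 to $\Omega=\mathbb R$ and $F(x)=x$, with*

$$x^0=1,\qquad\beta=1,\qquad\sigma=\tfrac12,\qquad L=0.9,$$

*using either line search of Remark 3.1(c). Take any $\theta_k$ with $1-\delta\le\theta_k\le\theta<1$, and any start-up values $\alpha_k\in[0.9,\theta_k]$, $k<m$. Then $x^k\ge\frac12$ for all $k$, although the only solution is $0$. Moreover, $d_k\to\infty$, and $D_k>0$ for all $k\ge m$.*

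*Proof.* Here $e(x,t)=tx$, and $t$ is acceptable at $x\ne0$ exactly when $t\le0.9$. The enlargement in Remark 3.1(c) occurs only when $t\le0.2$. Under either reading, as long as $x^k\ne0$, we therefore have

$$\beta_k=\tfrac12,\qquad g_k=\frac{x^k}4,\qquad\varphi_k=\frac{(x^k)^2}8,\qquad x^k-x^{k+1}=\frac{\gamma\mu_k\varphi_k}{d_k}. \tag{4.1}$$

Write $s_+=\max\{s,0\}$. We prove by induction that

$$\tfrac12\le x^k\le1,\qquad\alpha_k\ge0.9,\qquad d_k\ge\tfrac18\left(\tfrac54\right)^{(k-m+1)_+}. \tag{4.2}$$

Assume (4.2) for all indices below $k$. Since $0<\mu_l\le\delta$, (4.1) gives

$$0<x^l-x^{l+1}\le\frac\delta{4d_l},\qquad l<k. \tag{4.3}$$

Consequently,

$$0\le1-x^k\le2\delta\sum_{l\ge0}\left(\tfrac45\right)^{(l-m+1)_+}=2\delta(m+4)<\tfrac12.$$

If $k<m$, then $d_k=x^k/4\ge\frac18$ and $\alpha_k\ge0.9$ by choice, so (4.2) holds.

Let $k\ge m$. For $j\in J_k$ and $j<l<k$ we have $d_j\le2d_l$. Indeed, if $l<m$, both numbers lie in $[\frac18,\frac14]$. If $l\ge m$, then $j\in J_l$ and (3.2) gives $d_l\ge0.81\,d_j$. By (4.3),

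$$0<d_j(x^j-x^k)\le\sum_{l=j}^{k-1}\frac{\delta d_j}{4d_l}\le\frac{m\delta}2.$$

Also $0<\mu_j\varphi_j\le\delta/8$. Each absolute value in (3.1) is thus at most $m\delta/2$, and $D_k\le m^2\delta/2=1/400$. Since $\varphi_k\ge1/32$,

$$\alpha_k=\frac{\theta_k}{1+D_k/\varphi_k}\ge\frac{1-\delta}{1.08}>0.9.$$

As $m\ge3$, both $k-1$ and $k-2$ belong to $J_k$. All terms of (3.2) are positive, so

$$d_k\ge0.81\,(d_{k-1}+d_{k-2})\ge0.81\left(\tfrac45+\tfrac{16}{25}\right)\cdot\tfrac18\left(\tfrac54\right)^{k-m+1}>\tfrac18\left(\tfrac54\right)^{k-m+1}.$$

This proves (4.2).

Finally, for $k\ge m$ and $j=k-2$,

$$d_j(x^j-x^k)>d_j(x^j-x^{j+1})=\gamma\mu_j\varphi_j\ge\mu_j\varphi_j,$$

so $D_k>0$. □

Since $D_k>0$, the original formulas in Remark 3.1(b) are defined throughout this run. The start-up values may also be computed from (3.1), summing over the available indices $0\le j<k$; the estimate of $D_k$ above then gives $\alpha_k>0.9$ for $k<m$ as well.

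## 5 Conclusions

For solvable problems with a continuous monotone operator, convergence of the limited-memory projection method under (3.5) follows from the projection inequality and one compactness lemma. Over its full parameter range, the theorem of [10] is true for $m\le2$ and false for every $m\ge3$. For $m\ge3$, convergence is guaranteed if $\theta<1/\sqrt{m-1}$ and can fail if $\theta\ge1-1/(200m^2)$. We have not determined the exact threshold between these values.
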